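# Smooth depth contours characterize a distribution with contiguous support: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Zuo showed that a distribution with contiguous support and no mass on any hyperplane is determined by its Tukey depth contours, provided the contours at all levels in $(0,1/2)$ are smooth. We give a short proof, whose main step uses three collinear points and Fatou's lemma. The proof does not need the condition on hyperplanes, and it assumes nothing about a competing distribution with the same contours. Contiguous support is used only to show that the contours are nonempty.

*AMS subject classifications:* primary 62H05; secondary 52A20

*Keywords:* Halfspace depth; Depth contour; Characterization; Smooth contour

## 1. Introduction

A distribution on the real line can be read off from its quantiles. In higher dimensions the contours of the Tukey depth play the part of quantiles, and one may ask whether they carry as much information. Positive answers were given for empirical distributions by Struyf and Rousseeuw [12] and for finitely supported measures by Koshevoy [5]. Nagy [8] showed that the general answer is negative in every dimension $d\ge2$. Kong and Zuo [4, Theorem 3.2] obtained uniqueness for a distribution that has contiguous support, gives no mass to hyperplanes, and has smooth contours at all levels in $(0,1/2)$. Kong and Mizera [3, Theorem 5] quote this result without the condition on hyperplanes. Nagy, Schütt and Werner [9, Section 8] later approached it through floating bodies.

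We give a short proof of the theorem of Kong and Zuo, without the condition on hyperplanes. The idea is that a halfspace containing a point of a segment must contain one of its endpoints. Applied just outside a smooth contour, this bounds the probability of every halfspace that misses the contour. The contours then give the probability of each halfspace explicitly, and the Cramér–Wold theorem finishes the proof, as it does in [4]. The closest earlier argument is that of Laketa and Nagy [6], with which we compare ours in Section 3.

## 2. Definitions and notation

A *distribution* is a Borel probability measure on $\mathbb R^d$. A *halfspace* may be open or closed unless we specify which. The *Tukey depth* of $x$ with respect to a distribution $Q$ is

$$d(x,Q)=\inf_{u\in\mathbb S^{d-1}}Q\{y:u^Ty\ge u^Tx\},$$

and the *$p$-th depth contour* is $D(p,Q)=\{x:d(x,Q)\ge p\}$. Any halfspace containing $x$ contains a closed halfspace with $x$ on its boundary. Hence, for every halfspace $A$,

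$$A\cap D(p,Q)\neq\emptyset\quad\Longrightarrow\quad Q(A)\ge p. \tag{1}$$

If $d=1$ and $0<p<1/2$, the endpoints of $D(p,Q)$ are a $p$-quantile and a $(1-p)$-quantile of $Q$. These contours therefore determine $Q$ with no hypothesis at all. From now on, $d\ge2$.

The next definitions are those of [4]. A *tangent hyperplane* of a closed convex set $K$ at a boundary point $x$ is a hyperplane through $x$ that misses the interior of $K$. The set $K$ is *smooth* if no boundary point has two tangent hyperplanes. In particular, the empty set is smooth. A nonempty smooth set has interior points, since otherwise every hyperplane through any of its points would be tangent.

A distribution $P$ has *contiguous support* if every slab between two distinct parallel hyperplanes has positive probability whenever both halfspaces in its complement do. It does not matter whether slabs are open or closed, since each kind contains a thinner slab of the other kind. We write $\Delta(P)$ for the supremum of the probabilities of hyperplanes.

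We use four standard facts.

* **(F1)** For any distribution, the contours at positive levels are compact and convex, and the depth attains a positive maximum. See [2,11] and [9, Section 3.2].
* **(F2)** (Separation.) A line that misses a nonempty open convex set lies in a hyperplane that misses it [10, Theorem 11.2].
* **(F3)** (Fatou's lemma.) If $A,A_1,A_2,\dots$ are Borel sets and each point of $A$ lies in $A_n$ for all large $n$, then $Q(A)\le\liminf_n Q(A_n)$.
* **(F4)** (Cramér–Wold [1].) Two distributions that agree on all closed halfspaces are equal.

## 3. Retrieval and characterization

The first theorem says that smoothness supplies the counterpart of (1).

**Theorem 3.1.** *Let $Q$ be any distribution on $\mathbb R^d$, $d\ge2$, and let $p>0$ be such that $D(p,Q)$ is nonempty and smooth. Then, for every halfspace $A$,*

$$A\cap D(p,Q)=\emptyset\quad\Longrightarrow\quad Q(A)\le p.$$

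This takes the place of the retrieval theorem [4, Theorem 3.1]. The proof there represents the contour through directional quantiles, finds a quantile hyperplane through a given boundary point, and identifies it with the tangent.

Theorem 3.1 also follows from the general inverse ray basis theorem of Laketa and Nagy [6, Lemma 4 and Theorem 5], so we do not claim the statement as new. They too approach a boundary point from outside with halfspaces of small mass. They then extract a convergent subsequence of halfspaces and establish the position and mass of its limit. Our proof needs no limiting halfspace, because each point of $A$ is seen directly to lie in all but finitely many of the approaching halfspaces. A related argument with three collinear points is used in [7, Theorem 3] to study atoms.

Given a distribution $P$ and a halfspace $A$, put

$$m(A)=\sup\{p\in(0,1/2):A\cap D(p,P)\ne\emptyset\},\qquad \sup\emptyset=0.$$

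This number depends on $P$ only through its contours.

**Theorem 3.2.** *Let $P$ be a distribution on $\mathbb R^d$, $d\ge 2$, such that $D(p,P)$ is smooth for every $p\in(0,1/2)$. Assume that $P$ has contiguous support, or that all these contours are nonempty. If $Q$ is any distribution with $D(p,Q)=D(p,P)$ for every $p\in(0,1/2)$, then*

$$Q(A)=\tfrac12+m(A)-m(A^c)\qquad\text{for every halfspace }A, \tag{2}$$

*and consequently $Q=P$.*

Together with the remark on $d=1$, this contains [4, Theorem 3.2], which also assumes $\Delta(P)=0$. Formula (2) is a variant of the identity in [4,9] that recovers the probability of a halfspace from the largest depth on its boundary. Here we only ask whether a halfspace meets a contour. We therefore need neither to prove that a hyperplane is tangent to the deepest contour it meets, nor to treat depth zero separately.

Empty contours are excluded by the known fact that, under contiguous support, the set of deepest points has no interior [6, Corollary 7(i)]. We include its short proof.

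It matters that (2) is proved for $Q$ and not only for $P$. The reconstructions in [4,9] rest on the property that every tangent halfspace of $D(p,P)$ has $P$-probability exactly $p$, and this property alone does not exclude a competitor.

To see this, take Nagy's distributions $P_0\ne Q_0$ from [8], with characteristic functions $\exp(-\|t\|_1^{1/2})$ and $\exp(-\sum_j|t_j|^{1/2})$. Both have depth $F(-\|x\|_\infty)$, where $F$ is their common marginal distribution function, which is continuous and strictly increasing. For $p\in(0,1/2)$ the $p$-th contour is thus the cube $[-c,c]^d$ with $F(-c)=p$. Under $P_0$, the projection $u^TX$ has the law of $\|u\|_1X_1$. So $P_0$ has contiguous support, $\Delta(P_0)=0$, and each tangent halfspace $\{y:u^Ty\ge c\|u\|_1\}$ has probability $p$. Smoothness excludes a competitor because it is a property of the contours themselves, so Theorem 3.1 applies to every distribution that shares them.

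As in [4, Corollary 3.1], elliptical distributions are a special case.

**Corollary 3.1.** *An elliptically symmetric distribution with a density is determined by its depth contours among all distributions.*

Indeed, after an affine change of coordinates the distribution is that of a spherically symmetric vector $X$, and the depth of $x$ is $\mathbb P[X_1\ge\|x\|]$. This is a continuous nonincreasing function of $\|x\|$ that starts at $1/2$ and tends to $0$. The contours at levels in $(0,1/2)$ are therefore balls of positive radius, and Theorem 3.2 applies.

## Appendix. Proofs of the theorems

### A.1. Proof of Theorem 3.1

Write $K=D(p,Q)$, and let $A$ be a halfspace that misses $K$. Let $u$ be the unit normal pointing into $A$, and let $x$ maximize $y\mapsto u^Ty$ over $K$. The point $x+u/n$ is not in $K$, so it lies in a closed halfspace $H_n$ with $Q(H_n)<p$. By (1), $H_n$ misses $K$. By (F3), it suffices to show that each $z\in A$ lies in $H_n$ for all large $n$.

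Since $x\notin A$, we have $u^Tz>u^Tx$. So the line through $z$ and $x$ does not lie in $\{y:u^Ty=u^Tx\}$, which is the only tangent hyperplane of $K$ at $x$. By (F2), this line contains an interior point $w$ of $K$. As $u^Tw<u^Tx<u^Tz$, we can write $x=(1-t)z+tw$ with $0<t<1$. Then

$$x+\frac un=(1-t)\,z+t\Big(w+\frac{u}{tn}\Big).$$

For large $n$, the point $w+u/(tn)$ lies in $K$, and hence outside $H_n$. The left-hand side lies in $H_n$, and the complement of $H_n$ is convex. Therefore $z\in H_n$. $\square$

### A.2. Proof of Theorem 3.2

*Contiguous support makes the contours nonempty.* Let $\alpha>0$ be the maximal depth of $P$, and suppose that $\alpha<1/2$. Then $D(\alpha,P)$ is nonempty and smooth, so it contains a closed ball with some center $x$ and radius $r>0$. For a unit vector $u$, consider the slab

$$S_u=\{y:0<u^T(y-x)<r\}.$$

The two halfspaces in its complement contain $x$ and $x+ru$ respectively, so by (1) each has probability at least $\alpha$. Contiguous support gives $P(S_u)>0$. By (F3), the function $u\mapsto P(S_u)$ is lower semicontinuous, so it has a minimum $\delta>0$ on the sphere. For every $u$, therefore,

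$$P\{y:u^T(y-x)\ge0\}\ \ge\ P(S_u)+P\{y:u^T(y-x)\ge r\}\ \ge\ \delta+\alpha .$$

Thus $d(x,P)>\alpha$, a contradiction. Hence $\alpha\ge1/2$, and all contours at levels in $(0,1/2)$ are nonempty.

*Nonempty smooth contours determine the distribution.* Let $A$ be a halfspace and let $p\in(0,1/2)$. If $p<Q(A)$, then $A$ meets $D(p,Q)=D(p,P)$ by Theorem 3.1. If $p>Q(A)$, then $A$ misses this contour by (1). Hence $m(A)=\min\{Q(A),1/2\}$. The same holds for the halfspace $A^c$, so

$$m(A)-m(A^c)=\min\{Q(A),\tfrac12\}-\min\{1-Q(A),\tfrac12\}=Q(A)-\tfrac12 .$$

This is (2). It holds in particular with $P$ in place of $Q$, so $P$ and $Q$ agree on all halfspaces. By (F4), $Q=P$. $\square$

## References

Numbered statements and sections of [3,6,7,9] refer to the arXiv versions.

[1] H. Cramér, H. Wold, Some theorems on distribution functions, Journal of the London Mathematical Society 11 (1936) 290–294.

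[2] D.L. Donoho, M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, Annals of Statistics 20 (1992) 1803–1827.

[3] L. Kong, I. Mizera, Quantile tomography: using quantiles with multivariate data, Statistica Sinica 22 (2012) 1589–1610. arXiv:0805.0056.

[4] L. Kong, Y. Zuo, Smooth depth contours characterize the underlying distribution, Journal of Multivariate Analysis 101 (2010) 2222–2226.

[5] G.A. Koshevoy, The Tukey depth characterizes the atomic measure, Journal of Multivariate Analysis 83 (2002) 360–364.

[6] P. Laketa, S. Nagy, Halfspace depth for general measures: the ray basis theorem and its consequences, Statistical Papers 63 (2022) 849–883. arXiv:2106.00616.

[7] P. Laketa, S. Nagy, Partial reconstruction of measures from halfspace depth, 2022. arXiv:2208.03959.

[8] S. Nagy, Halfspace depth does not characterize probability distributions, Statistical Papers 62 (2021) 1135–1139. arXiv:1810.09207.

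[9] S. Nagy, C. Schütt, E.M. Werner, Halfspace depth and floating body, Statistics Surveys 13 (2019) 52–118. arXiv:1809.10925.

[10] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[11] P.J. Rousseeuw, I. Ruts, The depth function of a population distribution, Metrika 49 (1999) 213–244.

[12] A. Struyf, P.J. Rousseeuw, Halfspace depth and regression depth characterize the empirical distribution, Journal of Multivariate Analysis 69 (1999) 135–153.
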